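# The Price of Residual Tolerance: Minimax Rates for Proximal Policy Learning with Nonunique Finite-Dimensional Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

When an outcome confounding bridge is not unique, a policy can be judged by its worst-case regret over all norm-bounded bridges whose residual is at most a tolerance $\rho$. A recent analysis bounds the excess of this regret but gives no lower bound on it, and its guarantee does not vanish at fixed $\rho>0$. In this paper, we determine the minimax rate for bounded outcomes, bounded bridge features of fixed dimension, and a fixed finite policy hull. One formula gives the dependence on the sample size $n$, tolerance, proxy strength, interior margin, and number $q$ of conditioning cells. The bounds match up to constants when strength and tolerance are below a universal constant and the margin is at most half the bridge radius. In this range, learning at zero tolerance and fixed positive strength is possible exactly when $n\gg q^{2/3}$. A fixed positive tolerance removes the need for rank and interior conditions, but raises the threshold to $n\gg q/\log q$. If the number of cells is unrestricted, no learner can remove the nonvanishing term in the existing guarantee, even with valid prespecified test features.

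## 1 Introduction

Proximal causal inference compares treatment policies under unmeasured confounding by solving an observed equation for an outcome bridge (Miao et al., 2018). Different solutions can favor different policies. Anonymous (2026) therefore proposes to minimize the worst-case regret $R_\rho$ over all bridges in a norm ball that solve the equation up to a residual tolerance $\rho$. Given test features of strength $s$ and an exact bridge with interior margin $a$, that paper bounds excess regret by a multiple of

$$
\frac{1}{sa}\left(\frac1{\sqrt n}+\rho\right). \tag{1}
$$

This guarantee has three apparent weaknesses. It diverges as the margin closes, and it does not vanish at positive tolerance. It also needs informative test features. For a categorical proxy, such as a provider or diagnosis code, the default features are cell indicators. With $q$ equally likely cells their strength is at most $q^{-1/2}$, so (1) is small only when $n\gg q$. We ask: *Which of these costs are unavoidable, and does tolerating a bridge residual make policy learning easier or harder?*

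The answer depends on what must be learned about the bridge operator. At zero tolerance, only the set on which the residual vanishes matters. Cells can be reweighted without changing that set. At positive tolerance, the size of the residual matters, so rare cells must receive their correct weights. Tolerance thus stabilizes the bridge set while making it depend on a quantity that is much harder to estimate.

We make three **contributions**. All concern bounded outcomes and features, a fixed bridge dimension, and a fixed finite policy hull. The lower bounds require $s+\rho\le10^{-3}$ and $a\le1/2$, with the bridge radius equal to one.

**(i)** We find the minimax excess regret jointly in $(n,q,s,a,\rho)$, with no logarithmic gap (Theorem 1). Here strength is measured by the conditional expectation operator itself. For fixed positive strength and margin, the rate, capped at one, is $n^{-1/2}+q/n^{3/2}$ at zero tolerance and $n^{-1/2}+q/(n\log q)$ at fixed positive tolerance.

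**(ii)** We give a convex learner that attains the rate. It uses the class parameters, but needs neither test features nor a lower bound on the cell probabilities.

**(iii)** We find the minimax rate under the assumptions behind (1), which do not restrict the number of cells (Theorem 3). Both terms of (1) are necessary when $\rho+n^{-1/2}\le sa^2$. Outside that region, the rate is the square root of $(\rho+n^{-1/2})/s$, capped at one.

## 2 Related Work

**Nonunique bridges and policy choice.** Bennett et al. (2022) and Zhang et al. (2023) study functionals that remain identified when the bridge does not. Minimax-regret treatment choice under partial identification is studied by d'Adamo (2021) and Yata (2021), among others. The closest work is Anonymous (2026). We take from it the target $R_\rho$, the geometry of the exact bridge set, and the residual-penalty form of the learner. It also shows that an exact dual witness can diverge near the boundary of the ball. It does not give a lower bound on excess $R_\rho$.

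**Many instruments.** One of our two matrix estimators is the leave-one-out statistic of jackknife instrumental variables (Angrist et al., 1999). Conditional on a balanced instrument design, consistency requires the concentration parameter to grow faster than $\sqrt q$ (Chao et al., 2012; Mikusheva & Sun, 2022). For cell indicators, balance excludes singleton cells. We sample cells from an unknown distribution and measure strength in the population, which leads to a different threshold (Corollary 2).

**Large alphabets.** The thresholds $q^{2/3}$ and $q/\log q$ are known for exact and tolerant closeness testing (Batu et al., 2013; Chan et al., 2014; Valiant & Valiant, 2011). Canonne et al. (2022) call the difference the price of tolerance, and we borrow the phrase. Hiding rare informative cells among heavier uninformative ones is also an idea from that literature (Batu et al., 2013; Diakonikolas & Kane, 2016).

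Our polynomial correction and moment matching follow Jiao et al. (2015) and Wu & Yang (2016; 2019). For the average treatment effect with an observed discrete confounder, Zeng et al. (2024) prove a lower bound of order $q/(n\log n)$, and Tan & Syrgkanis (2026) attain it. These results concern a test or a scalar functional. Our problem requires estimating the kernel of a singular matrix, estimating the matrix in relative error, and carrying both errors through a norm constraint to a decision.

## 3 Problem Setup

### 3.1 Observed data and bridge sets

We use the finite-feature setting of Anonymous (2026), with outcome bound, feature bound, and bridge radius equal to one. The data are $n$ independent copies of $(Y,A,Z,W,X)$. Here $|Y|\le1$, the treatment $A$ is binary, $Z$ and $W$ are proxies, and $X$ is available at deployment. Put $\mathsf S=(A,Z,X)$.

A *design* consists of features $\phi_0(W,X),\phi_1(W,X)$, each of norm at most one, and a policy hull $\Pi=\operatorname{conv}\{\pi_1,\dots,\pi_J\}$ of maps from $X$ to $[0,1]$. The total feature dimension is $d$. Define

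$$
\xi=\big((1-A)\phi_0^\top,\ A\phi_1^\top\big)^\top,\qquad
r_\delta=\mathbb E\big[\delta(X)(-\phi_0^\top,\ \phi_1^\top)^\top\big],\quad \delta\in\Pi-\Pi .
$$

Then $\|\xi\|\le1$ and $\|r_\delta\|\le\sqrt2$.

**Assumption 1 (Proximal model).** We have $Y=Y(A)$. Given $X$ and a latent $U$, each treatment has positive probability, each potential outcome is independent of $A$, and $W$ is independent of $(A,Z)$. Also $Y\perp\!\!\!\perp Z\mid(A,U,X)$, and $\mathbb E[Y-\xi^\top\theta^\dagger\mid A,U,X]=0$ for some $\|\theta^\dagger\|\le1$.

Let $\operatorname{res}(\theta)=\|\mathbb E[\xi^\top\theta-Y\mid\mathsf S]\|_{L_2}$. Assumption 1 gives $\operatorname{res}(\theta^\dagger)=0$, which is its only role in our upper bounds. The bridge set, its support function, and the worst-case regret are

$$
\mathcal C_\rho=\{\theta:\|\theta\|\le1,\ \operatorname{res}(\theta)\le\rho\},\qquad
U_\rho(r)=\max_{\theta\in\mathcal C_\rho}r^\top\theta,\qquad
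R_\rho(\pi)=\max_{\pi'\in\Pi}U_\rho(r_{\pi'-\pi}).
$$

The loss of a policy is its excess regret $\mathcal E_\rho(\pi)=R_\rho(\pi)-\min_{\Pi}R_\rho$.

### 3.2 Classes of laws

Let $Q=\mathbb E\big[\mathbb E[\xi\mid\mathsf S]\,\mathbb E[\xi\mid\mathsf S]^\top\big]$. The zero set of the residual is $\mathcal A=\theta_{\min}+\ker Q$, where $\theta_{\min}$ is its element of least norm. The class $\mathcal P(q,s,a)$ contains the laws satisfying Assumption 1 for which:

1. $\mathsf S$ takes at most $q$ values, called cells;
2. every nonzero eigenvalue of $Q$ is at least $s^2$;
3. $\|\theta_{\min}\|^2\le1-a^2$.

Taking $s=0$ or $a=0$ removes the corresponding condition. The cell probabilities and the rank of $Q$ are unknown. Learners may be randomized and may use $(q,s,a,\rho)$.

Throughout, $n\ge1$, $q\ge8$, $0\le a\le1$, $s,\rho\ge0$, and

$$
\sigma=s+\rho\in(0,1],\qquad N=n\sigma^2 .
$$

Constants hidden in $\lesssim$ and $\asymp$ depend at most on $(d,J)$. Unmarked matrix norms are operator norms.

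## 4 Method

The learner estimates the zero set and the size of the residual separately. Its tuning uses

$$
\Delta=\min\left\{1,\ \frac1{\sqrt N}+\frac{q\sqrt{q\wedge n}}{N^2}+\frac\rho\sigma\min\Big(1,\frac q{N\log q}\Big)\right\}. \tag{2}
$$

### 4.1 The residual as a quadratic form

Put $\zeta=(\xi^\top,Y)^\top$ and $\bar\theta=(\theta^\top,-1)^\top$. For cell $j$, let $p_j$ be its probability and $\mu_j=\mathbb E[\zeta\mid\mathsf S=j]$. Then

$$
\operatorname{res}(\theta)^2=\bar\theta^\top G\bar\theta,\qquad G=\sum_jp_j\mu_j\mu_j^\top .
$$

Let $P_G$ project onto the range of $G$. The set $\mathcal C_0$ depends only on $P_G$, whereas $\mathcal C_\rho$ depends on $G$.

### 4.2 Estimation from repeated cells

Set $\bar n=n/2$ and draw $n'\sim\mathrm{Poisson}(\bar n)$. If $n'>n$, return $\pi_1$. Otherwise, group the first $n'$ observations by cell, with counts $n_j$. Define

$$
H_j=\frac1{n_j(n_j-1)}\sum_{i\ne i'\text{ in cell }j}\zeta_i\zeta_{i'}^\top
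$$

if $n_j\ge2$, and $H_j=0$ otherwise. Let $T_K$ be the Chebyshev polynomial of degree $K=\lceil\frac12\log q\rceil$. Define coefficients $\alpha_l$ and two matrices by

$$
\sum_{l\ge0}\alpha_l\frac{\lambda^l}{l!}=\frac{1-T_K(1-\lambda/K)}K,\qquad
\widehat G_1=\frac1{\bar n}\sum_jn_jH_j,\qquad
\widehat G_2=\frac1{\bar n}\sum_j(n_j-\alpha_{n_j})H_j. \tag{3}
$$

The mean of $\widehat G_1$ underweights rare cells but has the correct kernel. Let $\widehat P$ project onto the eigenspaces of $\widehat G_1$ with eigenvalues above $\kappa s^2/4$, where

$$
\kappa=\tfrac14\big(1-e^{-\bar ns^2/(4q)}\big).
$$

The matrix $\widehat G_2$ corrects the weights. Put $\eta_*=\min\{1,\ N^{-1/2}+q/(N\log q)\}$. Set $\widehat G=0$ if $\eta_*=1$ or if $\widehat G_2$ has an eigenvalue below $-\sigma^2$. Otherwise, let $\widehat G$ be the positive part of $\widehat G_2$.

### 4.3 Empirical policy learning

If $\rho\le s$, define

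$$
\widehat f(\theta)=\max\big\{\|\widehat G^{1/2}\widehat P\bar\theta\|,\ s\|\widehat P\bar\theta\|\big\},\qquad
\Lambda=\frac{24}{\sigma\big(a+\sqrt{\Delta+\rho/\sigma}\big)},
$$

$$
\widehat S(r)=\max_{\|\theta\|\le1}\big\{r^\top\theta-\Lambda(\widehat f(\theta)-\rho)_+\big\}. \tag{4}
$$

If $\rho>s$, let $\widehat S$ be the support function of $\widehat{\mathcal C}=\{\|\theta\|\le1:\bar\theta^\top\widehat G\bar\theta\le\rho^2\}$, and return $\pi_1$ if this set is empty. With $\widehat r_\delta$ the average over all $n$ observations, the learner returns

$$
\widehat\pi\in\arg\min_{\pi\in\Pi}\ \max_{j\le J}\widehat S(\widehat r_{\pi_j-\pi}). \tag{5}
$$

The objective is convex in the policy weights. Each evaluation of $\widehat S$ is a second-order cone program whose size does not depend on $n$ or $q$.

## 5 Theoretical Analysis

We first give the rate on $\mathcal P(q,s,a)$. We then turn to the class on which (1) was proved.

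### 5.1 The minimax rate

**Theorem 1 (Minimax excess regret).** *With $\Delta$ as in (2), let*

$$
\Psi=\frac{\Delta}{a+\sqrt{\Delta+\rho/\sigma}} .
$$

*(a) For every design, the learner (5) satisfies $\sup_{P\in\mathcal P(q,s,a)}\mathbb E\,\mathcal E_\rho(\widehat\pi)\le C\Psi$, where $C$ depends only on $(d,J)$.*

*(b) There are a design with $d=J=2$ and a universal $c>0$ such that, whenever $s+\rho\le10^{-3}$ and $a\le1/2$,*

$$
\inf_{\widetilde\pi}\ \sup_{P\in\mathcal P(q,s,a)}\mathbb E\,\mathcal E_\rho(\widetilde\pi)\ge c\Psi .
$$

Appendices B and C prove the two parts. The first term of (2) is ordinary sampling error. The second is the cost of locating the zero set when the informative cells are rare. The third is the cost of estimating the size of the residual. The denominator of $\Psi$ describes how the norm ball amplifies these errors, and shows that tolerance supplies an effective margin $\sqrt{\rho/\sigma}$.

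**Table 1: Rates for fixed $(s,a,\rho)$ in the range of Theorem 1(b).** Rates are capped at one, and constants depend on the fixed parameters.

| Regime | Minimax rate | Vanishes exactly when |
|---|---|---|
| $\rho=0,\ s>0,\ a>0$ | $n^{-1/2}+q\,n^{-3/2}$ | $n\gg q^{2/3}$ |
| $\rho=0,\ s>0,\ a=0$ | $n^{-1/4}+q^{1/2}n^{-3/4}$ | $n\gg q^{2/3}$ |
| $\rho>0,\ s\ge0,\ a\ge0$ | $n^{-1/2}+q/(n\log q)$ | $n\gg q/\log q$ |

To obtain the table, note that the first two terms of (2) sum to order $n^{-1/2}+q/n^{3/2}$ when $\sigma$ is fixed. In the last row, $q/n^{3/2}$ is absorbed because $q\le n\log q$ implies $\log q\lesssim\sqrt n$.

In the first row, root-$n$ learning survives up to $q\asymp n$. The last row gives root-$n$ learning without rank or interior conditions, but only up to $q\asymp\sqrt n\log n$. In that range it avoids both the $n^{-1/4}$ term and the representation error in Theorem 2 of Anonymous (2026).

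The zero-tolerance argument also gives the rate for a categorical instrument.

**Corollary 2 (Instruments with unknown cell probabilities).** *Let $0<s\le10^{-3}$ and $N=ns^2$. Consider all laws with $|W|,|Y|\le1$, at most $q$ values of $Z$, $\mathbb E[\mathbb E[W\mid Z]^2]\ge s^2$, and $\mathbb E[Y-bW\mid Z]=0$ for some $|b|\le1$. The minimax mean absolute error for $b$ is of order*

$$
\min\big\{1,\ N^{-1/2}+q\sqrt{q\wedge n}/N^2\big\}.
$$

### 5.2 Prespecified test features

Fix test features $\psi(\mathsf S)$ with $\|\psi\|\le1$, and put $M_T=\mathbb E[\xi\psi^\top]$ and $v=\mathbb E[\psi Y]$. For $s>0$, let $\mathcal P_\psi(s,a)$ contain the laws satisfying Assumption 1 for which:

1. $\{\theta:M_T^\top\theta=v\}=\mathcal A$;
2. $M_T\ne0$, and its nonzero singular values are at least $s$;
3. $\|\theta_{\min}\|^2\le1-a^2$.

The number of cells is unrestricted. For $a>0$, these are the conditions of Theorem 3 of Anonymous (2026). Define

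$$
\omega(x)=\min\Big\{1,\frac x{a+\sqrt x}\Big\},\qquad \omega(0)=0,\quad\omega(\infty)=1 .
$$

**Theorem 3 (The limit with valid test features).** *Let $x=(\rho+n^{-1/2})/s$. For every design and every $\psi$, the learner of Anonymous (2026), fitted at zero tolerance with dual radius $12\omega(x)/(sx)$, has $\mathbb E\,\mathcal E_\rho\lesssim\omega(x)$ uniformly over $\mathcal P_\psi(s,a)$.*

*For one design with $d=J=2$ and one scalar test feature, every learner has worst-case $\mathbb E\,\mathcal E_\rho\gtrsim\omega(x)$ over $\mathcal P_\psi(s,a)$ whenever $s+\rho\le10^{-3}$ and $a\le1/2$.*

When $x\le a^2$, the rate $\omega(x)$ has the order of (1). The term $\rho/(sa)$ enters the earlier analysis as the approximation error of a restricted dual. Theorem 3 shows that no other method removes it uniformly over this class, at any sample size.

## 6 Hard Instances

All lower bounds use one design. There are no covariates, and $\Pi$ consists of the constant treatment probabilities. The control arm has no features, $W$ lies in the unit disc, and $\phi_1(W)=W$.

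### 6.1 Generating laws

Choose probabilities $p_j$, numbers $|m_j|\le1/2$, slopes $0\le b\le b_0\le1$, and $0\le\gamma\le1/2$. A *base observation* consists of a label $I$ and a mark $(E_1,E_2)\in\{-1,1\}^2$, with

$$
\Pr(I=j,\ E_1=e_1,\ E_2=e_2)=\frac{p_j}4\{1+m_j(e_1+be_2)\}. \tag{6}
$$

Thus $\mathbb E[E_1\mid I]=m_I$ and $\mathbb E[E_2\mid I]=bm_I$. Independently, draw a fair sign $\epsilon$ and a variable $V$ uniform on $\{-1/2,3/2\}$. Treat with probability $3/4$ if $V=-1/2$ and $1/4$ otherwise. Set

$$
U=(I,\epsilon,V),\qquad Z=(I,\epsilon),\qquad W=\tfrac13(\epsilon E_1+\gamma V,\ V)^\top,
$$

$$
Y(0)=0,\qquad Y(1)=\tfrac13(\epsilon E_2+b_0\gamma V).
$$

Then $\|W\|\le1$, $|Y|\le1$, and $(W,Y(0),Y(1))$ is independent of $(A,Z)$ given $U$. Assumption 1 holds with $\theta^\dagger=(b,(b_0-b)\gamma)^\top$, whose norm is at most $b_0$. Since $\mathbb EV=1/2$ and $\mathbb E[V\mid A=1,Z]=0$,

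$$
\operatorname{res}(\theta)=t\,|\theta_1-b|,\qquad t^2=\frac1{18}\sum_jp_jm_j^2,\qquad \mathbb EW=\frac16(\gamma,1)^\top. \tag{7}
$$

For $t>0$, we have $Q=\operatorname{diag}(t^2,0)$ and $\theta_{\min}=(b,0)^\top$. Each label produces four cells of $\mathsf S$.

### 6.2 Three ways to change the decision

The set $\mathcal C_\rho$ is a vertical strip in the unit disc. In the range we use, the optimal policy is determined by its left *edge* $b-\rho/t$. Each term of (2) comes from a different way to move this edge without detection.

**A weak signal.** With a single label, we change $b$ by order $N^{-1/2}$.

**Rare informative labels.** We spread the signal over rare labels with random signs. Only repeated labels then carry information about $b$. Uninformative labels with expected count one supply misleading repetitions.

**An uncertain residual scale.** We keep $b$ fixed and change $t$ through two distributions of label probabilities with matching moments. The exact bridge set is the same under both hypotheses, but the sets $\mathcal C_\rho$ differ.

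## 7 Conclusion

For a fixed bridge dimension and finite policy hull, we have determined the minimax excess regret in the parameter range of Theorem 1(b). Tolerance helps when there are few cells, because it replaces the rank and interior conditions. It hurts when there are many, because the sample threshold rises from $q^{2/3}$ to $q/\log q$. With unrestricted cells, the existing guarantee is optimal in the interior regime, including its nonvanishing term.

**Limitations and future work.** We have not optimized the constants or their dependence on $(d,J)$, and we report no experiments. The learner uses the class parameters, so adaptation remains open. The results concern regret over observed bridges, which can exceed regret over compatible causal models.

## A Geometry of the Bridge Sets

This appendix uses the strength and margin conditions, but not the bound on the number of cells.

Put $\Theta=(I_d,\theta_{\min})$. Then $G=\Theta^\top Q\Theta$, $\Theta\bar\theta=\theta-\theta_{\min}$, and $I\preceq\Theta\Theta^\top\preceq2I$. The nonzero eigenvalues of $G$ are those of $Q^{1/2}\Theta\Theta^\top Q^{1/2}$, so they are at least $s^2$. Also $\operatorname{rank}G\le d$.

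For a unit vector $u\in\operatorname{range}Q$, we have $\Theta^\top u\in\operatorname{range}G$, and hence $u^\top(\theta-\theta_{\min})\le\sqrt2\|P_G\bar\theta\|$. Therefore

$$
\operatorname{dist}(\theta,\mathcal A)\le\sqrt2\,\|P_G\bar\theta\|,\qquad s\|P_G\bar\theta\|\le\operatorname{res}(\theta). \tag{8}
$$

Call a convex function $f\ge0$ *admissible* if its zero set is $\mathcal A$ and $f\ge(s/2)\operatorname{dist}(\cdot,\mathcal A)$. The residual is admissible. Let

$$
U_t^f(r)=\max\{r^\top\theta:\|\theta\|\le1,\ f(\theta)\le t\}.
$$

We always take $\|r\|\le\sqrt2$ and often suppress $r$. Note that $\omega$ is nondecreasing and $\omega(x)/x$ is nonincreasing.

**Lemma 4 (Growth of the support).** *For admissible $f$, the map $t\mapsto U_t^f$ is concave and nondecreasing, and $0\le U_t^f-U_0\le12\,\omega(t/s)$ for $t>0$. Consequently, for $0\le e\le1$,*

$$
|U_{(1\pm e)\rho}-U_\rho|\le12e\,\omega(\rho/s). \tag{9}
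$$

*Proof.* Concavity follows by mixing feasible points, and monotonicity is immediate. Put $x=2t/s$, and take $\|\theta\|\le1$ with $f(\theta)\le t$. We claim that $\operatorname{dist}(\theta,\mathcal C_0)\le4\omega(x)$. If $x>1$, including the case $s=0$, this holds because $\omega(x)\ge1/2$.

Otherwise write $\theta=\theta'+\theta''$, with $\theta'\in\operatorname{range}Q$ and $\theta''\in\ker Q$. Then $\|\theta'-\theta_{\min}\|\le x$. With $a_P=(1-\|\theta_{\min}\|^2)^{1/2}\ge a$,

$$
\|\theta''\|^2\le1-\|\theta'\|^2\le a_P^2+2x .
$$

Replace $\theta'$ by $\theta_{\min}$, and shrink $\theta''$ to norm $a_P$ if it is longer. The result lies in $\mathcal C_0$, at distance at most

$$
x+\sqrt{a_P^2+2x}-a_P\le x+\frac{2x}{a+\sqrt x}\le4\omega(x).
$$

Thus $U_t^f-U_0\le4\sqrt2\,\omega(2t/s)\le12\,\omega(t/s)$. Finally, concavity bounds the left side of (9) by $e(U_\rho-U_0)$. ∎

We also use the function

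$$
\Phi(z)=\frac z{a+\sqrt{z+\rho/\sigma}},\qquad 0<z\le1 .
$$

It is increasing, $\Phi(z)\ge z/3$, and $\Phi(cz)\ge c\,\Phi(z)$ for $0<c\le1$. The rate in Theorem 1 is $\Psi=\Phi(\Delta)$.

## B Learning Guarantees and Proofs

Excess regret is at most $\sqrt2$, so Theorem 1(a) is trivial if $\Delta=1$. In Sections B.1–B.4 assume $\Delta<1$. Then $n^{-1/2}\le N^{-1/2}\le\Delta\le3\Psi$.

Extend the sample to an infinite sequence and analyze the learner that always uses $n'$ observations. It agrees with (5) unless $n'>n$. This event has probability at most $2/n$ by Chebyshev's inequality. The cells are now independent, with $n_j\sim\mathrm{Poisson}(\lambda_j)$ and $\lambda_j=\bar np_j$.

### B.1 Decomposition of the pair statistic

Define

$$
G_c=\frac1{\bar n}\sum_jn_j\mathbf 1\{n_j\ge2\}\mu_j\mu_j^\top,\qquad
G_1=\mathbb EG_c=\sum_jp_j(1-e^{-\lambda_j})\mu_j\mu_j^\top .
$$

Then $G_1\preceq G$ and $\operatorname{range}G_c\subseteq\operatorname{range}G_1=\operatorname{range}G$. Writing $\varepsilon_i=\zeta_i-\mu_j$ in cell $j$ gives

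$$
\widehat G_1=G_c+L+L^\top+D,
$$

$$
L=\frac1{\bar n}\sum_{j:n_j\ge2}\ \sum_{i\text{ in }j}\mu_j\varepsilon_i^\top,\qquad
D=\frac1{\bar n}\sum_{j:n_j\ge2}\frac1{n_j-1}\sum_{i\ne i'\text{ in }j}\varepsilon_i\varepsilon_{i'}^\top .
$$

Given the cell assignments, the $\varepsilon_i$ are independent and centered, with second moments at most 2. The terms of $D$ for distinct unordered pairs are orthogonal. Each repeated cell contributes at most $8n_j/(n_j-1)\le16$ to the conditional mean of $\bar n^2\|D\|_F^2$. Hence, for a symmetric $B$ that depends only on the counts,

$$
\mathbb E\big[\|BL\|_F^2\mid\text{counts}\big]\le\frac2{\bar n}\operatorname{tr}(BG_cB),\qquad
\mathbb E\|D\|_F^2\le\frac{16(q\wedge n)}{\bar n^2}. \tag{10}
$$

The Poisson Poincaré inequality states that $\operatorname{Var}g(n_j)\le\lambda_j\mathbb E[(g(n_j+1)-g(n_j))^2]$. It bounds the variance of $n_j\mathbf 1\{n_j\ge2\}$ by $4\lambda_j(1-e^{-\lambda_j})$. For deterministic symmetric $B$, independence gives

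$$
\mathbb E\|B(G_c-G_1)B\|_F^2\le\frac4{\bar n}\sum_jp_j(1-e^{-\lambda_j})\|B\mu_j\|^4
\le\frac8{\bar n}\|B\|^2\operatorname{tr}(BG_1B). \tag{11}
$$

### B.2 Estimating the zero set

**Lemma 5 (Kernel error in the residual norm).** *Suppose $\rho\le s$. Put*

$$
\Delta_0=N^{-1/2}+\frac{q\sqrt{q\wedge n}}{N^2},\qquad \chi=\|G^{1/2}(\widehat P-P_G)\|.
$$

*There is an event $\mathcal G$ with $\Pr(\mathcal G^c)\lesssim\Delta_0^2$ such that $\mathbb E[\mathbf 1_{\mathcal G}\chi^2]\lesssim s^2\Delta_0^2$. On $\mathcal G$, we have $\|\widehat P-P_G\|\le\chi/s$.*

*Proof.* **1. Strength of the repeated cells.** Let $u\in\operatorname{range}G$ be a unit vector, so $u^\top Gu\ge s^2$. Cells with $p_j<s^2/(4q)$ contribute at most $s^2/2$ to this quantity. Every other cell has $1-e^{-\lambda_j}\ge4\kappa$. Therefore $G_1\succeq2\kappa G$. Since $\sigma/2\le s\le\sigma$, we have $\kappa\asymp\min(1,N/q)$.

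**2. A good event.** Let $F=(G_c^{1/2})^\dagger L$, where $\dagger$ denotes the pseudoinverse. Then $L=G_c^{1/2}F$, and (10) gives $\mathbb E\|F\|_F^2\le2d/\bar n$. Define

$$
\mathcal G=\big\{G_c\succeq G_1/2,\quad\|F\|\le\sqrt\kappa\,s/4,\quad\|D\|\le\kappa s^2/16\big\}.
$$

Apply Markov's inequality, using (10) and using (11) with $B=(G_1^{1/2})^\dagger$. This gives

$$
\Pr(\mathcal G^c)\lesssim\frac1{\kappa N}+\frac{q\wedge n}{(\kappa N)^2}\lesssim\Delta_0^2. \tag{12}
$$

For the last step, the middle expression is $O(1/N)$ if $q\le N$. If $q>N$, it has order $q/N^2+q^2(q\wedge n)/N^4$. The second term then dominates because $n\ge N$.

**3. The estimated rank.** Work on $\mathcal G$, and put $M=G_c^{1/2}+F$. Its range lies in $\operatorname{range}G$. By Weyl's inequality, it has exactly $\operatorname{rank}G$ nonzero singular values, each at least $\frac34\sqrt\kappa\,s$. Moreover,

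$$
\widehat G_1=M^\top M+D',\qquad D'=D-F^\top F,\qquad\|D'\|\le\kappa s^2/8 .
$$

Thus $\operatorname{rank}G$ eigenvalues of $\widehat G_1$ are at least $7\kappa s^2/16$. The others have absolute value at most $\|D'\|$. Hence $\widehat P$ and $P_G$ have equal rank.

**4. The error.** If $u$ is a unit vector with $\widehat Pu=0$, then $\|M^\top Mu\|\le2\|D'\|$. It follows that $\|Mu\|\le8\|D'\|/(3\sqrt\kappa\,s)$, and

$$
\sqrt\kappa\,\|G^{1/2}u\|\le\|G_c^{1/2}u\|\le\|Mu\|+\|F\|\le2\|F\|+\frac{3\|D\|}{\sqrt\kappa\,s}.
$$

Since $\chi=\|G^{1/2}(I-\widehat P)\|$, the moment bounds show that $\mathbb E[\mathbf 1_{\mathcal G}\chi^2]$ is at most a constant times $s^2$ times the middle expression in (12). Finally, orthogonal projections of equal rank satisfy $\|\widehat P-P_G\|=\|P_G(I-\widehat P)\|$, which is at most $\chi/s$. ∎

### B.3 Estimating the size of the residual

**Lemma 6 (Relative error).** *Let $B=(G+\sigma^2I)^{-1/2}$ and $\eta=\|B(\widehat G-G)B\|$. Then $\mathbb E\eta\lesssim\eta_*$.*

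*Proof.* If $\widehat G=0$, then $\eta\le1$. We may therefore assume $\eta_*<1$.

The identity $T_K^{(l)}(1)=\prod_{i=0}^{l-1}(K^2-i^2)/(2i+1)$ gives

$$
\alpha_0=0,\qquad\alpha_1=1,\qquad|\alpha_l|\le\frac{K^{l-1}}{l!}\le\frac{e^K}K\le\frac{e\sqrt q}K .
$$

Also $|T_K(1-\lambda/K)|\le e^\lambda$ for all $\lambda\ge0$. Indeed, the left side is at most 1 for $\lambda\le2K$, and at most $(2\lambda/K)^K\le e^\lambda$ otherwise. By (3), $|\mathbb E\alpha_{n_j}|\le2/K$.

The weight $l-\alpha_l$ vanishes at $l=0,1$, and $H_j$ has mean $\mu_j\mu_j^\top$ at every larger count. Therefore

$$
\mathbb E\widehat G_2=\frac1{\bar n}\sum_j(\lambda_j-\mathbb E\alpha_{n_j})\mu_j\mu_j^\top,\qquad
\|\mathbb E\widehat G_2-G\|\le\frac{4q}{K\bar n}.
$$

The difference $\widehat G_1-\widehat G_2$ is a sum of at most $q$ independent matrices, each of Frobenius norm at most $2e\sqrt q/(K\bar n)$. Its expected distance from its mean is at most $2eq/(K\bar n)$. Since $\mathbb E\widehat G_1=G_1$,

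$$
\mathbb E\big\|(\widehat G_2-G)-(\widehat G_1-G_1)\big\|\lesssim\frac q{n\log q}.
$$

Now use (10) and (11), with $\|B\|\le1/\sigma$ and $\operatorname{tr}(BG_1B)\le d$. For $\eta_2=\|B(\widehat G_2-G)B\|$, we obtain

$$
\mathbb E\eta_2\lesssim\frac1{\sqrt N}+\frac{\sqrt q}N+\frac q{N\log q}\lesssim\eta_* .
$$

It remains to compare $\widehat G$ with $\widehat G_2$. If $\eta_2\le1$, then $\widehat G_2\succeq-\eta_2\sigma^2I$. Thus, when $\widehat G$ is the positive part, $\|\widehat G-\widehat G_2\|\le\min(1,\eta_2)\sigma^2$ and $\eta\le2\eta_2$. In the remaining case, $\eta\le1<\eta_2$. ∎

### B.4 Proof of Theorem 1(a)

The function $\widehat S$ is 1-Lipschitz, and convexity places a worst comparator at a vertex of $\Pi$. Hence

$$
\mathcal E_\rho(\widehat\pi)\le2\sup_{\|r\|\le\sqrt2}|\widehat S(r)-U_\rho(r)|+2\sup_{\delta\in\Pi-\Pi}\|\widehat r_\delta-r_\delta\|. \tag{13}
$$

The last supremum is attained at one of $J^2$ vertex differences, so its mean is at most $J\sqrt{2/n}\lesssim\Psi$. Put $x=\rho/\sigma$, and note from (2) that $x\eta_*\le\Delta$.

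**Case $\rho>s$.** Here $\eta_*\le2\Delta\le6\Psi$. For $\|\theta\|\le1$,

$$
|\bar\theta^\top\widehat G\bar\theta-\operatorname{res}(\theta)^2|\le\eta\{\operatorname{res}(\theta)^2+8\rho^2\}.
$$

If $\eta\le1/10$, this gives $\mathcal C_{(1-10\eta)\rho}\subseteq\widehat{\mathcal C}\subseteq\mathcal C_{(1+10\eta)\rho}$. By (9), $|\widehat S-U_\rho|\le120\eta$. The event $\eta>1/10$ has probability at most $10\,\mathbb E\eta$. Lemma 6 completes this case.

**Case $\rho\le s$.** Let $f$ be $\widehat f$ with $\widehat P$ replaced by $P_G$, and let $S^f$ be (4) with $f$ in place of $\widehat f$. By (8), $f$ is admissible for every sample. We compare $\widehat S$, $S^f$, $U_\rho^f$, and $U_\rho$ in turn. All bounds are uniform in $r$.

**1. Kernel error.** We have $\widehat G\preceq(1+\eta)(G+\sigma^2I)$ and $\sigma\le2s$. On $\mathcal G$, it follows that $|\widehat f-f|\le\sqrt{10(1+\eta)}\,\chi$ on the unit ball. Cauchy–Schwarz and Lemmas 5 and 6 give

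$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\sup_r|\widehat S-S^f|\Big]\lesssim\Lambda\sigma\Delta=24\Psi .
$$

Also $\Pr(\mathcal G^c)\lesssim\Delta^2\lesssim\Psi$.

**2. Penalty error.** Let $y=\Delta+x$. For $t\ge0$, put $t'=t+\sigma\Delta$, so that $\rho+t'\ge\sigma y$. Concavity and Lemma 4 give

$$
\frac{U_{\rho+t'}^f-U_\rho^f}{t'}\le\frac{U_{\sigma y}^f-U_0}{\sigma y}\le\frac{12\,\omega(2y)}{\sigma y}\le\Lambda .
$$

A point of the unit ball with $(f(\theta)-\rho)_+=t$ therefore satisfies $r^\top\theta-\Lambda t\le U_\rho^f+\Lambda\sigma\Delta$. Hence $U_\rho^f\le S^f\le U_\rho^f+24\Psi$.

**3. Scale error.** If $\rho=0$, then $U_\rho^f=U_\rho$. Suppose $\rho>0$. For $u=P_G\bar\theta$, we have $\sigma^2\|u\|^2\le4u^\top Gu$, so

$$
|u^\top(\widehat G-G)u|\le5\eta\operatorname{res}(\theta)^2.
$$

Together with (8), this gives $|f-\operatorname{res}|\le5\eta\operatorname{res}$. If $\eta\le1/10$, then $U_{(1-10\eta)\rho}\le U_\rho^f\le U_{(1+10\eta)\rho}$. By (9),

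$$
|U_\rho^f-U_\rho|\le120\eta\,\omega(\rho/s).
$$

This also holds if $\eta>1/10$, because both supports lie in $[U_0,\ U_0+12\omega(\rho/s)]$. By Lemma 6, the mean of the right side is at most a constant times

$$
\eta_*\,\omega(\rho/s)\le\frac{2x\eta_*}{a+\sqrt{2x}}\le2\Phi(x\eta_*)\le2\Psi .
$$

Substituting the three comparisons into (13) proves the result. ∎

### B.5 Upper bounds in Corollary 2 and Theorem 3

**Corollary 2.** Take $\xi=W$, $\mathsf S=Z$, and $\rho=0$. Lemma 5 uses only the moment conditions, so it applies. Let $\widehat b$ minimize $\|\widehat P\bar\theta\|$ over $\theta\in[-1,1]$. Since $P_G(b,-1)^\top=0$, (8) gives $|\widehat b-b|\le4\|\widehat P-P_G\|$. The error is always at most 2, so Lemma 5 yields the bound. ∎

**Theorem 3.** Put $f(\theta)=\|M_T^\top\theta-v\|$. The assumptions and Cauchy–Schwarz give $s\operatorname{dist}(\theta,\mathcal A)\le f(\theta)\le\operatorname{res}(\theta)$. Both functions are therefore admissible.

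By Equation (19) of Anonymous (2026), the empirical dual at zero fitting tolerance and radius $\Lambda$ equals

$$
\max_{\|\theta\|\le1}\big\{r^\top\theta-\Lambda\|\widehat M_T^\top\theta-\widehat v\|\big\}.
$$

For $\Lambda=12\omega(x)/(sx)$, Lemma 4 gives $U_t^f-U_0\le12\omega(x)+\Lambda t$. The population version of the display thus lies in $[U_0,\ U_0+12\omega(x)]$, as does $U_\rho$. The expected uniform error from estimating $M_T$ and $v$ is at most $2\Lambda/\sqrt n\le24\omega(x)$. Finally, apply (13) and $n^{-1/2}\le2\omega(x)$. ∎

## C Lower Bounds and Proofs

We use the laws of Section 6, with $\sigma\le10^{-3}$ and $a\le1/2$. All constants in this appendix are universal. Set

$$
\tau=18(32\sigma)^2\le\frac1{48},\qquad \ell=16n,\qquad k=\lfloor q/4\rfloor-1 .
$$

Then $\ell\tau\asymp N$ and $k\asymp q$. Labels belong to $\{0,\dots,k\}$, so there are at most $q$ cells.

### C.1 Reduction to testing

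Fix $z\in(0,1]$, and choose

$$
y_*=a^2+\frac{z+\rho/\sigma}{32},\qquad b_0=1-y_*,\qquad\gamma=\frac{\sqrt{y_*}}2 .
$$

Call $(p,m,b)$ *valid* if $\sum_jp_jm_j^2\ge\tau$ and $b_0-z/32\le b\le b_0$. A valid law has $t\ge32\sigma$ and $b^2\le1-a^2$, so it belongs to $\mathcal P(q,s,a)$.

In the *Poisson experiment* with intensities $\lambda_j$, each label independently supplies a $\mathrm{Poisson}(\lambda_j)$ number of marks from (6). The associated probabilities are $p_j=\lambda_j/\sum_i\lambda_i$.

**Lemma 7 (Separated edges force regret).** *Consider two finitely supported priors on $(\lambda,m,b)$, both with $\lambda_0=\ell$. Suppose there are intervals $\mathcal I_0,\mathcal I_1$ at distance at least $cz$ such that, under prior $i$, the law is valid with edge in $\mathcal I_i$ with probability at least $7/8$. Suppose also that the two mixed Poisson experiments are within $1/4$ in total variation. Then every learner has $\mathbb E\,\mathcal E_\rho\gtrsim c\,\Phi(z)$ at one of these valid laws.*

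*Proof.* For a valid law, let $x=b-\rho/t$ and $w=\sqrt{1-x^2}$. Then

$$
y_*\le1-x\le\min(2y_*,3/8),\qquad y_*\le w^2\le4y_*,\qquad\gamma x\le w/2 .
$$

The set $\mathcal C_\rho$ contains $(x,\pm w)$ and lies in $\{\theta_1\ge x\}$. Both functions $\sqrt{1-u^2}\pm\gamma u$ decrease on $[x,1]$. By (7),

$$
6R_\rho(\pi)=\max\{(1-\pi)(w+\gamma x),\ \pi(w-\gamma x)\}.
$$

The minimizer is $\pi^*(x)=\frac12+\frac{\gamma x}{2w}$, and throughout the displayed range of $x$,

$$
\frac{d\pi^*}{dx}=\frac\gamma{2w^3}\ge\frac1{32y_*},\qquad
\mathcal E_\rho(\pi)\ge\frac{\sqrt{y_*}}{12}\,|\pi-\pi^*(x)| .
$$

The two sets of optimal policies are therefore separated by a gap of length at least $cz/(32y_*)$. A policy on the wrong side of its midpoint has excess regret at least $cz/(768\sqrt{y_*})\gtrsim c\,\Phi(z)$.

We turn a learner into a test. Pool and randomly order the Poisson observations. Given their number, they are independent base observations. There are fewer than $n$ with probability at most $\ell/(\ell-n)^2<1/8$. Otherwise, convert the first $n$ into proximal observations by simulating $(\epsilon,V,A)$. This uses only $b_0$ and $\gamma$. Run the learner and compare its output with the midpoint.

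The two error probabilities of this test sum to at least $3/4$. Exceptional prior draws and short samples account for at most $1/2$. At one of the remaining laws, the learner is thus on the wrong side with probability at least $1/8$. ∎

We apply the lemma with

$$
z_1=\min(1,N^{-1/2}),\qquad
z_2=\min\Big(1,\frac{q\sqrt{q\wedge n}}{N^2}\Big),\qquad
z_3=\frac\rho\sigma\min\Big(1,\frac q{N\log q}\Big).
$$

### C.2 A weak signal

Take $z=z_1$. Use only label 0, with $m_0=\sqrt\tau\le1/4$. The hypotheses are $b=b_0$ and $b=b_0-cz_1$, where $c\le1/32$. Both are valid, and their edges differ by $cz_1$.

Every mark has probability at least $1/8$, so the chi-squared divergence for one mark is at most $2\tau c^2z_1^2$. The Kullback–Leibler divergence between the experiments is at most $2\ell\tau c^2z_1^2\lesssim c^2$. For small $c$, Pinsker's inequality and Lemma 7 give a lower bound of order $\Phi(z_1)$.

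### C.3 Rare informative labels

Let $C_0\ge1$ be a large constant, chosen below. If $z_2\le C_0z_1$, Section C.2 already gives order $\Phi(z_2)$. Otherwise $q>N>C_0^2$, and we take $z=z_2$.

**Priors.** Label 0 has $m_0=0$. Put

$$
\varpi=\tfrac12\min(1,n/k),\qquad\lambda_*=48\ell\tau/k\asymp N/q\lesssim1 .
$$

Independently, each other label is a decoy with probability $\varpi$, in which case $(\lambda_j,m_j)=(1,0)$. Otherwise $\lambda_j=\lambda_*$ and $m_j$ is uniform on $\{-1/2,1/2\}$. The priors differ only in their slopes, $b_0$ and $b_0-cz_2$, where $c\le1/32$.

**Indistinguishability.** Consider an ordered list of $l$ marks from one label. Its probability for a decoy is $e^{-1}/(l!\,4^l)$. Its probability for a nondecoy is $e^{-\lambda_*}\lambda_*^lg_b/(l!\,4^l)$, where

$$
g_b=\frac12\sum_{\pm}\ \prod_{i=1}^l\Big\{1\pm\tfrac12\big(e_1^{(i)}+be_2^{(i)}\big)\Big\}.
$$

For $l\le1$, $g_b=1$. For $l\ge2$, $|\partial g_b/\partial b|\le l\,2^{l-2}$. Bound the denominator of the chi-squared divergence from below by the decoy contribution. For one label, the divergence is then at most

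$$
\frac{e\,c^2z_2^2}{16\varpi}\sum_{l\ge2}\frac{l^2(4\lambda_*^2)^l}{l!}\lesssim\frac{c^2z_2^2\lambda_*^4}{\varpi}.
$$

The mixed experiments are products over labels. Their Kullback–Leibler divergence is at most a constant times

$$
\frac{kc^2z_2^2\lambda_*^4}{\varpi}\asymp\frac{c^2z_2^2N^4}{q^2(q\wedge n)}\le c^2 .
$$

Choose $c$, independently of $C_0$, so that the total variation distance is at most $1/4$.

**Separation.** If $k_0$ is the number of decoys, then

$$
\sum_jp_jm_j^2=\frac{(k-k_0)\lambda_*/4}{\ell+k_0+(k-k_0)\lambda_*}.
$$

At $k_0=k\varpi$, the numerator is at least $6\ell\tau$ and the denominator is at most $3\ell$. With probability at least $8/9$, we have $|k_0-k\varpi|\le3\sqrt{k\varpi}$. This changes the ratio by a relative amount $O(k^{-1/2}+n^{-1/2})=O(N^{-1/2})$.

For large $C_0$, the law is therefore valid on this event. Its edge is within $O(N^{-1/2})=O(z_2/C_0)$ of $b-\rho/\bar t$, where $\bar t$ is the value of $t$ at $k_0=k\varpi$ and is common to both priors. Increasing $C_0$ makes the edge intervals at least $cz_2/2$ apart. Lemma 7 gives order $\Phi(z_2)$.

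### C.4 An uncertain residual scale

We need measures with matching polynomial moments, different inverse moments, and bounded means. The following explicit construction serves the purpose of the approximation and change-of-measure arguments of Wu & Yang (2016) and Zeng et al. (2024).

**Lemma 8 (Moment matching).** *There is $c_*>0$ such that, for every integer $K\ge1$, there are finitely supported subprobability measures $\nu_0,\nu_1$ on $[1,4K^2]$ with*

$$
\int u^l\,d\nu_0=\int u^l\,d\nu_1\quad(0\le l\le K),\qquad
\int u\,d\nu_i\le1,\qquad
\int u^{-1}\,d(\nu_1-\nu_0)=c_* .
$$

*Proof.* Take the nodes $\{1,2\}\cup\{i^2+3:0\le i\le K\}$. The Lagrange weights for evaluation at zero are $L_u=\prod_{u'\ne u}u'/(u'-u)$. They satisfy $\sum_uL_uu^l=\mathbf 1\{l=0\}$ for $0\le l\le K+2$. Thus the signed measure $\nu=\sum_uuL_u\delta_u$ annihilates $1,u,\dots,u^K$, and $\int u^{-1}d\nu=1$.

The product of all nodes is $6(K!)^2\prod_{i=1}^K(1+3/i^2)\lesssim(K!)^2$. For $u\in\{1,2,3\}$, we have $\prod_{u'\ne u}|u'-u|\ge(K!)^2$. For $u=i^2+3$ with $i\ge1$,

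$$
\prod_{u'\ne u}|u'-u|=(u-1)(u-2)\frac{(K-i)!\,(K+i)!}2\ge(u-1)(u-2)\frac{(K!)^2}2 .
$$

Therefore $\int u\,d|\nu|=\sum_uu^2|L_u|\lesssim1+\sum_{i\ge1}i^{-2}$. Let $C$ be a universal upper bound for this integral. Take $\nu_1=\nu_+/C$, $\nu_0=\nu_-/C$, and $c_*=1/C$. Since $u\ge1$, both measures have mass at most one. ∎

Assume $\rho>0$. If $q$ is below any fixed constant, then $z_3\lesssim z_1$ and Section C.2 suffices. We may thus assume that $q$ is large. Take $z=z_3$.

**Priors.** Both priors have $b=b_0$ and $m_0=\sqrt{2\tau}$. In this section, put

$$
K=\lceil\log_2q\rceil,\qquad h=c_1\min\Big(1,\frac q{N\log q}\Big),\qquad\lambda_*=\frac{h\ell\tau}k .
$$

Since $\lambda_*\lesssim c_1/\log q$, we can fix $c_1\in(0,1]$ so that $\bar\lambda:=4K^2\lambda_*\le K/(6e)$.

Under prior $i$, each label $j\ge1$ independently draws $u_j$ from $\nu_i$ and receives

$$
(\lambda_j,m_j)=\Big(\lambda_*u_j,\ \frac1{2u_j}\Big).
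$$

With the remaining probability, which is the same under both priors, it is empty: $\lambda_j=m_j=0$.

**Indistinguishability.** Apart from the common contribution of an empty label, an ordered list of $l$ marks has probability

$$
\frac1{l!\,4^l}\int e^{-\lambda_*u}\prod_{j=1}^l\lambda_*\Big\{u+\tfrac12\big(e_1^{(j)}+b_0e_2^{(j)}\big)\Big\}\,d\nu_i(u).
$$

Expand the exponential. Its term of order $l'$ contributes a polynomial of degree $l+l'$ in $u$, so the contributions with $l+l'\le K$ agree under the two priors. We have $\lambda_*u\le\bar\lambda$, and each factor in the product lies in $[0,2\bar\lambda]$. The total variation distance for one label is therefore at most

$$
\sum_{l+l'>K}\frac{(2\bar\lambda)^l\,\bar\lambda^{l'}}{l!\,l'!}
=\sum_{l>K}\frac{(3\bar\lambda)^l}{l!}\le\sum_{l>K}2^{-l}=2^{-K}.
$$

For all labels together, it is at most $k2^{-K}\le1/4$.

**Separation.** With sums over the nonempty labels $j\ge1$, put

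$$
B_1=\frac h{8k}\sum_ju_j^{-1},\qquad B_2=\frac{h\tau}k\sum_ju_j .
$$

Then

$$
t^2=(32\sigma)^2\,\frac{2(1+B_1)}{1+B_2}.
$$

We have $0\le B_1\le1/8$, and its means under the two priors differ by $c_*h/8$. The mean of $B_2$ is common and at most $1/48$. Both standard deviations are at most $2hK/\sqrt k$, because $\int u^2d\nu_i\le4K^2$.

With probability at least $7/8$, both variables are within $8hK/\sqrt k$ of their means. For large $q$, this is an arbitrarily small multiple of $h$. In particular $B_2\le1$, so the law is valid. The values of $t$ then lie in two subintervals of $[32\sigma,64\sigma]$ at distance $\gtrsim\sigma h$. The edges $b_0-\rho/t$ are separated by $\gtrsim\rho h/\sigma\asymp z_3$. Lemma 7 gives order $\Phi(z_3)$.

### C.5 Completion of the proofs

**Theorem 1(b).** The three constructions give a lower bound of order $\Phi(\max_iz_i)$. Since $\max_iz_i\ge\Delta/3$, we have $\Phi(\max_iz_i)\ge\Psi/3$. ∎

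**Lower bound in Corollary 2.** Take $\rho=a=0$, so that the edge equals $b$. Use the base observation $(Z,W,Y)=(I,E_1,E_2)$ directly. Every valid law satisfies the conditions of the corollary. In the testing argument of Lemma 7, compare an estimator of $b$ with the midpoint of the two slopes. Sections C.2 and C.3 give error of order at least $\max(z_1,z_2)$. ∎

**Lower bound in Theorem 3.** Let $Z=(I,\epsilon)$ range over $\{0,1,2,\dots\}\times\{-1,1\}$, and fix the test feature $\psi=A\epsilon\,\mathbf 1\{I=0\}$. Then

$$
M_T=\frac{p_0m_0}6(1,0)^\top,\qquad v=\frac{p_0m_0}6\,b .
$$

In Section C.2, $p_0=1$. In Section C.4, validity forces $1+B_2\le9/4$, so $p_0=1/(1+B_2)\ge4/9$. In both sections $m_0\ge\sqrt\tau$. Hence $p_0m_0/6\ge s$, and the test equation is equivalent to $\theta_1=b$. All valid laws in these two constructions belong to $\mathcal P_\psi(s,a)$.

Choose $q$ so large that $q\ge N\log q$. Then $z_3=\rho/\sigma$, and

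$$
z:=\max(z_1,z_3)\ge\frac12\min\Big(1,\frac{\rho+n^{-1/2}}{s+\rho}\Big)\ge\frac14\min(1,x).
$$

The resulting lower bound has order $\Phi(z)\ge z/(a+\sqrt{2z})\gtrsim\omega(x)$. ∎
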